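# Round complexity of randomized algorithms for underdamped Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For strongly convex potentials with bounded Hessian, $N$ sequential gradient queries approximate the $d$-dimensional underdamped Langevin dynamics at a fixed time with optimal strong error of order $\sqrt d\,N^{-3/2}$. We ask what remains of this rate when the queries must be submitted in $R$ batches. For fixed $d\ge2$ and $R\ge1$, we prove that the minimal error of randomized algorithms is of exact order $N^{-\alpha_R}$, with constants depending on $d$ and $R$, where
$$\alpha_R=\frac32\min\Big\{1,\ \frac1d\sum_{j=0}^{R-1}\Big(\frac{3(d-1)}{2d}\Big)^j\Big\}.$$
Thus order $3/2$ takes exactly three rounds in dimensions two and three, and $\log_{3/2}d+O(1)$ rounds in general. This is an effect of the noise: for a certain smooth driving path, at least $3(d-1)/2$ rounds are needed. We also give a Newton-type method that attains the error $\sqrt d\,N^{-3/2}$, with a constant independent of $d$, in $O(\log d/\log\log d+\log\log N)$ rounds. It needs no modulus of continuity for the Hessian. Throughout, only oracle calls are counted.

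## 1. Introduction

Underdamped Langevin dynamics is a standard tool in sampling and molecular simulation. The expensive part of integrating it is the evaluation of the force $\nabla U$. On a parallel machine this expense has two components:

(i) the total number $N$ of evaluations;

(ii) the number $R$ of rounds, that is, of batches of evaluations that must wait for one another.

The first component is understood. The randomized midpoint method of Shen and Lee [20] has strong error $O(\sqrt d\,N^{-3/2})$, and Cao, Lu and Wang [4] proved that no randomized algorithm does better.

In the model of [4], each query may depend on all earlier answers, and the randomized midpoint method uses $N$ rounds. It is natural to ask how much of this adaptivity the optimal rate requires. Picard iteration suggests a number of rounds that grows roughly like $\log N$. We show that a number depending only on $d$ suffices, and we determine it. We also find the optimal order of convergence for every smaller number of rounds.

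### 1.1. Underdamped Langevin dynamics

As in [4], we study
$$dX_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-\frac1L\nabla U(X_t)\,dt+\frac2{\sqrt L}\,dW_t \tag{1.1}$$
on a fixed interval $[0,T]$. Here $W$ is a standard Brownian motion in $\mathbb R^d$, $V_0=0$, and $X_0=x^\star$ is the minimizer of $U$.

**Assumption.** For fixed $0<\ell<L$, the potential belongs to
$$\mathcal F=\{U\in C^2(\mathbb R^d):\ \ell I\le\nabla^2U\le LI\}.$$

### 1.2. Main results

A query at $(x,t)$ returns $\nabla U(x)$, $W_t$ and $\widetilde W_t=\int_0^te^{2s}\,dW_s$. Let $\mathsf e(N,R)$ be the smallest worst-case $L^2$ error for $X_T$ among randomized algorithms that make at most $N$ queries in total, in at most $R$ rounds; see Sec. 2.1. Put
$$q=\frac{3(d-1)}{2d},\qquad \alpha_R=\frac32\min\Big\{1,\ \frac{1+q+\dots+q^{R-1}}{d}\Big\}.$$

**Theorem 1.1** (Complexity with $R$ rounds). *Let $d\ge2$ and $R\ge1$. There are $c,C>0$, depending only on $d,R,\ell,L,T$, such that for all $N\ge1$,*
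$$c\,N^{-\alpha_R}\le\mathsf e(N,R)\le C\,N^{-\alpha_R}.$$
*The lower bound remains true if the algorithm knows the whole path $W$ and each query also returns $U(x)$ and $\nabla^2U(x)$.*

The first values of $\alpha_R$ are as follows.

| | $R=1$ | $R=2$ | $R=3$ | $R=4$ |
|---|---|---|---|---|
| $d=2$ | $3/4$ | $21/16$ | $3/2$ | $3/2$ |
| $d=3$ | $1/2$ | $1$ | $3/2$ | $3/2$ |
| $d=4$ | $3/8$ | $51/64$ | $651/512$ | $3/2$ |

For $d\ge4$, order $3/2$ is attainable if and only if
$$R\ \ge\ \frac{\log\big((d-1)/2\big)}{\log q}=\log_{3/2}d+O(1).$$

The exponent has a simple explanation. If the trajectory is known to accuracy $\rho$, then $N$ queries cover a tube around it with a mesh of size $\delta$, where $\rho^{d-1}\delta^{-d}=N$. The interpolated force has error $\delta$. However, the random trajectory averages this error over about $1/\delta$ cells, so the new accuracy is $\delta^{3/2}$. This repeats until $\delta=1/N$.

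The algorithm's own random numbers cannot replace the noise in this argument.

**Proposition 1.2** (A smooth driving path). *Let $d\ge2$ and $R\ge1$. There is a polynomial path $W^\circ$ such that, if $W$ is replaced by $W^\circ$ in (1.1), every randomized algorithm with $N$ queries in $R$ rounds has worst-case error at least $cN^{-R/(d-1)}$. Here $c=c(d,R,\ell,L,T)>0$. In particular, order $3/2$ then requires $R\ge3(d-1)/2$.*

Meshes are useful only when $N$ is very large compared with $d$. Our second theorem exploits the noise without a mesh.

**Theorem 1.3** (Constants independent of the dimension). *There is $C=C(T)$ such that, for all $d\ge1$ and $N\ge16$,*
$$\mathsf e(N,R)\le C\sqrt{d/L}\;N^{-3/2}\qquad\text{whenever}\qquad R\ge C\Big(\frac{\log(d+16)}{\log\log(d+16)}+\log\log N\Big).$$

**Remark 1.4.**

(i) By [4], the error in Theorem 1.3 has the optimal order in $d$ and $N$. We do not claim that its number of rounds is optimal.

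(ii) The algorithm of Theorem 1.3 is a Newton iteration on paths. The Hessians in $\mathcal F$ have no common modulus of continuity, yet the noise makes the iteration converge superlinearly, uniformly over $\mathcal F$.

(iii) As in [4], arithmetic between queries is free. We do not optimize the dependence on $T$.

### 1.3. Literature review

*Parallel Langevin algorithms.* Picard iteration was used to parallelize Langevin dynamics by Shen and Lee [20], and later in [1, 21, 22]. The round bounds in these works grow at least logarithmically in the inverse accuracy. Lower bounds on rounds are known for sampling from $e^{-U}$ in high dimension [8, 23], which is a different problem from approximating a given trajectory.

Newton's method is a classical device for parallelism in time [2]. See [15] for stochastic equations and [11] for recent work that includes Langevin dynamics. Its usual quadratic rate relies on a Lipschitz Jacobian.

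*Information-based complexity for differential equations.* The closest result is the fully adaptive theorem of [4]. For ordinary differential equations, Heinrich and Milla [12] treated fully adaptive randomized algorithms, and Kacewicz [13] obtained tight worst-case bounds for nonadaptive deterministic information.

Our lower bound starts, as in [4], from small bumps added to a quadratic potential and from Bakhvalov's averaging argument [19]. Hiding one piece of information per round goes back to Nemirovski [18]. The additional ingredient here is an anti-concentration bound for the deflected trajectory.

*Regularization by noise.* That a diffusion averages out rough functions is the theme of [6, 7, 16], and the gain of half a derivative is familiar from velocity averaging [10]. We borrow three techniques from this literature: removing the drift by Girsanov's theorem, conditioning on a slightly earlier time, and the John–Nirenberg argument [17]. Smoothing by the noise was recently used in [5] to bound the sampling bias of sequential midpoint schemes.

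### Notation

We write $\|\cdot\|_p$ for the $L^p$ norm over all randomness, with $p\ge2$, and $\phi^*=\sup_{t\le T}|\phi_t|$ for a path $\phi$. Matrices carry the operator norm. Points are split as $x=(x^{(1)},x^\perp)\in\mathbb R\times\mathbb R^{d-1}$, and $\mathbf e_1$ is the first unit vector.

In Sec. 3 and Appendix A, constants $c,C$ may depend on $d,R,\ell,L,T$ and on the moment order. In Sec. 4 they depend only on $T$.

## 2. Preliminaries

### 2.1. Problem setup

An algorithm $\mathsf A$ with $R$ rounds receives $x^\star$ and a random seed independent of $W$. In round $k=1,\dots,R$ it submits a finite batch of queries. The batch is a measurable function of $x^\star$, the seed and the answers from rounds $1,\dots,k-1$. The batches together contain at most $N$ queries, for every input and seed. The output is a measurable function of $x^\star$, the seed and all answers. We set
$$\mathsf e(N,R)=\inf_{\mathsf A}\,\sup_{U\in\mathcal F}\|X_T-\mathsf A\|_2 .$$
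The setting of [4] corresponds to $R=N$.

### 2.2. The integral form

The change of variables $x\mapsto\sqrt L(x-x^\star)$ multiplies errors by $\sqrt L$ and reduces the problem to $L=1$ and $x^\star=0$. We assume this from now on. Then $F=\nabla U$ is $1$-Lipschitz and $F(0)=0$. The equations
$$X_t=\int_0^tV_s\,ds,\qquad V_t=2W_t-2X_t-\int_0^tF(X_s)\,ds \tag{2.1}$$
define the solution for every continuous driving path. The inequalities of Grönwall and Doob give
$$|X_t|+|V_t|\le C_T\sup_{s\le t}|W_s|,\qquad \|V^*\|_p\le C_T\sqrt{pd}. \tag{2.2}$$

Solving the linear part gives $X=Y-\mathcal KF(X)$, where
$$Y_t=\int_0^t(1-e^{-2(t-s)})\,dW_s=W_t-e^{-2t}\widetilde W_t,\qquad(\mathcal Kf)_t=\int_0^t\frac{1-e^{-2(t-s)}}2f_s\,ds .$$
One query therefore reveals $Y_t$. If $A_t=\int_0^tf_s\,ds$, then $(\mathcal Kf)_t=\int_0^te^{-2(t-s)}A_s\,ds$, and hence
$$|(\mathcal Kf)_t|\le\int_0^t|A_s|\,ds,\qquad(\mathcal Kf)^*\le A^*,\qquad\operatorname{Lip}(\mathcal Kf)\le2A^*. \tag{2.3}$$

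We also use Burkholder's inequality [3], combined with those of Doob and Minkowski. For martingale differences $D_i$ with values in a Hilbert space,
$$\Big\|\max_m\Big|\sum_{i\le m}D_i\Big|\Big\|_p\le p\Big(\sum_i\|D_i\|_p^2\Big)^{1/2}. \tag{2.4}$$

## 3. Proof of Theorem 1.1

Define
$$b_0=0,\qquad b_{k+1}=\min\{1,\ 1/d+qb_k\}. \tag{3.1}$$
Since $1/d+q\ge1$, we have $\alpha_R=\frac32b_R$.

### 3.1. Perturbation analysis at a given spatial scale

We need two estimates. The first says that a random interpolant of $F$ with mesh $\delta$ moves the trajectory by $O(\delta^{3/2})$. The second says that random bumps of width $\delta$ spread the trajectory over a region of that size. Both are proved in Sec. 3.3.

**A random interpolant.** For $\delta>0$ and $z\in\mathbb Z^d$, let $\Lambda_z(x)=\prod_{i=1}^d(1-|x_i/\delta-z_i|)_+$. These functions sum to one. Draw points $\xi_z$ with densities $\delta^{-d}\Lambda_z$, independently of each other and of $W$, and put
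$$F^\delta(x)=\sum_zF(\xi_z)\Lambda_z(x).$$
Then $\operatorname{Lip}F^\delta\le C$, because $\nabla F^\delta(x)=\sum_z(F(\xi_z)-F(x))\nabla\Lambda_z(x)^\top$ almost everywhere.

For $N\ge2$, let $Y^N$ be the piecewise linear interpolant of $Y$ on $\lfloor N/2\rfloor$ equal subintervals of $[0,T]$. Let $X^\delta$ solve $X^\delta=Y^N-\mathcal KF^\delta(X^\delta)$.

**Proposition 3.1.** *Let $d\ge2$, $p<\infty$ and $1/N\le\delta\le1$. Uniformly in $U\in\mathcal F$,*
$$\|X^\delta_T-X_T\|_p\le C\delta^{3/2},\qquad\|(X^\delta-X)^*\|_p\le C(\delta^{3/2}+N^{-5/4}).$$

**Layered potentials.** Put $u=(1+\ell)/2$ and $w=T^2/(2R+3)$, and consider the slabs
$$S_k=\{x:\ (2k+1)w\le x^{(1)}\le(2k+2)w\},\qquad 0\le k\le R.$$
Given integers $n_k\ge1$, cut $S_k$ into slices of thickness $\delta_k=w/n_k$. Slice $m$, for $0\le m<n_k$, begins at $a_{k,m}=(2k+1)w+m\delta_k$.

Fix a smooth $\beta\ge0$ supported in $(0,1)$ with $\int\beta=1$. Fix a smooth $\psi$ supported in $(-3,3)^{d-1}$ and equal to one on $[-2,2]^{d-1}$. For $z\in\mathbb Z^{d-1}$, the *bump* $(k,m,z)$ is the function
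$$\epsilon\,\delta_k^2\;\beta\Big(\frac{x^{(1)}-a_{k,m}}{\delta_k}\Big)\,\psi\Big(\frac{x^\perp}{\delta_k}-z\Big)\Big\langle\tanh\gamma_{k,m,z},\ \frac{x^\perp}{\delta_k}-z\Big\rangle. \tag{3.2}$$
Here $\gamma_{k,m,z}\in\mathbb R^{d-1}$ is its *coefficient*, $\tanh$ acts coordinatewise, and $\epsilon\in(0,1)$ is small. Until $\epsilon$ is fixed in Sec. 3.2, constants do not depend on it. They never depend on the $n_k$ or the coefficients.

The bump is supported in the *box* $[a_{k,m},a_{k,m}+\delta_k]\times\delta_k(z+[-3,3]^{d-1})$, and each point lies in at most $C$ boxes. *Layer $k$* is the sum $P_k$ of all bumps in $S_k$. It satisfies
$$|\nabla P_k|\le C\epsilon\delta_k,\qquad|\nabla^2P_k|\le C\epsilon. \tag{3.3}$$
For small $\epsilon$, the potential $U=u|x|^2/2+\sum_kP_k$ thus lies in $\mathcal F$ and has minimizer $0$. Let $X^{[k]}$ be the solution when only layers $0,\dots,k-1$ are present, so that $X^{[R+1]}=X$.

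With no layers, the driving path $W^\circ_t=(t+t^2+ut^3/6)\mathbf e_1$ produces the trajectory $t^2\mathbf e_1$. The event
$$\mathcal E=\{(W-W^\circ)^*\le\epsilon\}$$
has positive probability. On $\mathcal E$, (2.1), (3.3) and Grönwall's inequality show that every $X^{[k]}$ satisfies
$$|X^{[k]}_t-t^2\mathbf e_1|+|\dot X^{[k]}_t-2t\mathbf e_1|\le C\epsilon. \tag{3.4}$$

For small $\epsilon$ this has the following consequences.

- No trajectory reaches $S_0$ before time $\sqrt w/2$. After that time its longitudinal velocity lies in $[c,C]$, so it crosses each slab exactly once.
- Its transverse velocity is at most $C\epsilon$.
- After it leaves a slab, a time at least $c$ passes before it enters the next slab or time $T$ is reached.

For each slice $m$ of $S_k$, let $\delta_kz(k,m)$ be the point of $\delta_k\mathbb Z^{d-1}$ nearest to the transverse position at which $X^{[k]}$ enters the slice. Ties are broken by a fixed rule. We call the $n_k$ bumps $(k,m,z(k,m))$ *active*. Their locations depend only on $W$ and the layers below $k$.

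**Proposition 3.2.** *Let $\epsilon$ be small enough, and fix a driving path in $\mathcal E$ and $0\le k\le R$. Fix the layers below $k$, a set $M$ of $\nu\ge n_k/2$ active bumps of layer $k$, and all coefficients of layer $k$ outside $M$.*

*Let $\Psi$ be the transverse position of $X^{[k+1]}$ either at time $T$ or, if $k<R$, when it crosses a given hyperplane $\{x^{(1)}=a\}\subset S_{k+1}$. Let the coefficients $(\gamma_m)_{m\in M}$ be independent standard Gaussian vectors. Then the event $\mathcal B=\{\sum_{m\in M}|\gamma_m|^2\le2d\nu\}$ has probability at least $1/2$, and for all $y\in\mathbb R^{d-1}$ and $\rho>0$,*
$$\mathbb P\big(\mathcal B,\ |\Psi-y|\le\rho\big)\le C\big(\rho\,n_k^{3/2}/\epsilon\big)^{d-1}.$$

### 3.2. Proof of the lower bound for Theorem 1.1

*Step (1): Setup.* Fix $\epsilon$ as in Proposition 3.2. For a large constant $C_0$, set
$$n_0=1,\qquad n_{k+1}=\big\lceil C_0\min\{N,\ N^{1/d}n_k^q\}\big\rceil. \tag{3.5}$$
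Once $C_0$ is fixed, (3.1) and induction give $n_k\le CN^{b_k}$.

Let all coefficients be independent standard Gaussian vectors, independent of $W$ and of the seed. The worst-case mean square error is at least its average over this random potential. Fix a driving path in $\mathcal E$ and the seed, so that only the coefficients remain random.

We say that a query at $x$ *opens* the bumps whose boxes contain $x$. Their coefficients determine $U$ near $x$, and hence $U(x)$, $\nabla U(x)$ and $\nabla^2U(x)$. At most $CN$ bumps are ever opened.

Let $\mathcal H_k$ be the $\sigma$-field generated by the coefficients of layers $0,\dots,k-1$ and by the labels and coefficients of the bumps opened in rounds $1,\dots,k$. The queries of round $k+1$ are $\mathcal H_k$-measurable. Each batch is chosen using only coefficients that are already open. Therefore, given $\mathcal H_k$, the coefficients in layers $k,\dots,R$ that were not opened in rounds $1,\dots,k$ are still independent standard Gaussian vectors.

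Let $\mathcal G_k\in\mathcal H_k$ be the event that at most $n_k/2$ active bumps of layer $k$ are opened in rounds $1,\dots,k$. The event $\mathcal G_0$ is certain.

*Step (2): The algorithm advances by one layer per round.* We claim that, for $k<R$,
$$\mathbb P(\mathcal G_{k+1}\mid\mathcal H_k)\ge1/4\quad\text{on }\mathcal G_k. \tag{3.6}$$
If the minimum in (3.5) equals $N$, then $\mathcal G_{k+1}$ is certain for large $C_0$. Otherwise $n_{k+1}^d\ge C_0^dNn_k^{3(d-1)/2}$.

Condition on $\mathcal H_k$ and suppose that $\mathcal G_k$ holds. Let $M$ be the set of active bumps of layer $k$ that are unopened after round $k$, and let $\mathcal B$ be the corresponding event. Let $O$ be the set of bumps of layer $k+1$ opened in rounds $1,\dots,k+1$. Both $M$ and $O$ are determined by $\mathcal H_k$.

A bump $(k+1,m,z)$ is active only if $X^{[k+1]}$ crosses $\{x^{(1)}=a_{k+1,m}\}$ at a transverse position within $C\delta_{k+1}$ of $\delta_{k+1}z$. Condition also on the coefficients of layer $k$ outside $M$, and apply Proposition 3.2 to each bump in $O$. This gives
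$$\mathbb E\big[\mathbf 1_{\mathcal B}\cdot\#\{\text{active bumps in }O\}\mid\mathcal H_k\big]\le CN\Big(\frac{n_k^{3/2}}{n_{k+1}}\Big)^{d-1}\le\frac{C}{C_0^d}\,n_{k+1},$$
where $C$ does not depend on $C_0$. Choose $C_0$ so that the right side is at most $n_{k+1}/8$. By Markov's inequality, $\mathcal B\setminus\mathcal G_{k+1}$ has conditional probability at most $1/4$. Since $\mathcal B$ has conditional probability at least $1/2$, (3.6) follows.

*Step (3): Conclusion.* By (3.6), $\mathbb P(\mathcal G_R)\ge4^{-R}$. The output $\mathsf A$ is $\mathcal H_R$-measurable. On $\mathcal G_R$, apply Proposition 3.2 in the same way with $k=R$, $\Psi=X_T^\perp$, $y=\mathsf A^\perp$ and $\rho=cn_R^{-3/2}$. For small $c$ we obtain
$$\mathbb P\big(|X_T-\mathsf A|>cn_R^{-3/2}\mid\mathcal H_R\big)\ge1/4\quad\text{on }\mathcal G_R.$$
Integrating over the driving path and the seed gives
$$\mathsf e(N,R)^2\ge\mathbb P(\mathcal E)\,4^{-R-1}c^2n_R^{-3}\ge c'N^{-2\alpha_R}.$$
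The driving path was fixed throughout, so the algorithm may know all of it. ∎

### 3.3. Proof of results in Sec. 3.1

**Proof of Proposition 3.2.** Markov's inequality gives $\mathbb P(\mathcal B)\ge1/2$. Write $n=n_k$ and $\delta=\delta_k$, and index the bumps of $M$ by their slices.

Take two coefficient vectors $\gamma,\tilde\gamma\in\mathcal B$ such that $\tilde\gamma_m=\gamma_m+\eta$ for all $m\in M$, with a common shift $\eta\in\mathbb R^{d-1}$. We first prove that
$$|\Psi(\tilde\gamma)-\Psi(\gamma)|\ge c\,\epsilon\delta|\eta|. \tag{3.7}$$

Let $P,\tilde P$ be the corresponding sums of layers $0,\dots,k$. In this proof, $X$ and $\tilde X$ denote the two versions of $X^{[k+1]}$. We have $|\nabla\tilde P-\nabla P|\le C\epsilon\delta|\eta|$. Together with (3.3) and Grönwall's inequality, this gives
$$(\tilde X-X)^*\le C\epsilon\delta|\eta|,\qquad(X-X^{[k]})^*\le C\epsilon\delta. \tag{3.8}$$

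The Green function of $\ddot x+2\dot x+ux$ is $G(t)=e^{-t}\sinh(t\sqrt{1-u})/\sqrt{1-u}$, which is positive for $t>0$. Since $|\nabla^2\tilde P|\le C\epsilon$, Duhamel's formula and (3.8) yield
$$\tilde X_t-X_t=-\int_0^tG(t-s)\,\nabla(\tilde P-P)(X_s)\,ds+O(\epsilon^2\delta|\eta|). \tag{3.9}$$

Suppose that $X_s$ lies in slice $m\in M$. By (3.8), $s$ is within $C\delta$ of the time at which $X^{[k]}$ enters that slice. The transverse velocity is $O(\epsilon)$, so every coordinate of $X_s^\perp-\delta z(k,m)$ is at most $\delta/2+C\epsilon\delta<2\delta$ in absolute value. Thus the cutoff $\psi$ of the active bump equals one near $X_s$, and
$$\nabla_{x^\perp}(\tilde P-P)(X_s)=\epsilon\delta\,\beta\Big(\frac{X^{(1)}_s-a_{k,m}}\delta\Big)(\tanh\tilde\gamma_m-\tanh\gamma_m).$$

Let $t$ be the time at which $\Psi(\gamma)$ is measured. Then (3.9) becomes
$$\tilde X_t^\perp-X_t^\perp=-\epsilon\sum_{m\in M}\mu_m(\tanh\tilde\gamma_m-\tanh\gamma_m)+O(\epsilon^2\delta|\eta|),$$
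where
$$\mu_m=\delta\int_0^tG(t-s)\,\beta\Big(\frac{X_s^{(1)}-a_{k,m}}\delta\Big)ds\ge c\delta^2 .$$
The last bound holds because $t-s\ge c$ while $X_s\in S_k$, and the velocity is bounded.

Each number $\langle\tanh\tilde\gamma_m-\tanh\gamma_m,\eta\rangle$ is nonnegative. Since $\gamma,\tilde\gamma\in\mathcal B$, at least $\nu/2\ge n/4$ indices satisfy both $|\gamma_m|^2\le8d$ and $|\tilde\gamma_m|^2\le8d$. For these indices the number is at least $c|\eta|^2$. As $n\delta=w$, the main term has norm at least $c\epsilon\delta|\eta|$.

If $\Psi$ is measured on a hyperplane, the crossing times of $X$ and $\tilde X$ differ by at most $C\epsilon\delta|\eta|$, by (3.8). This changes the transverse position by $O(\epsilon^2\delta|\eta|)$. So (3.7) holds in both cases when $\epsilon$ is small.

Now write $\gamma_m=\gamma'_m+\zeta/\sqrt\nu$, where $\zeta=\nu^{-1/2}\sum_{m\in M}\gamma_m$. Then $\zeta$ is standard Gaussian in $\mathbb R^{d-1}$ and independent of $\gamma'$. For fixed $\gamma'$, consider the values of $\zeta$ for which $\gamma\in\mathcal B$ and $|\Psi-y|\le\rho$. By (3.7), they form a set of diameter at most $C\rho\sqrt\nu/(\epsilon\delta)\le C\rho n^{3/2}/\epsilon$. The density of $\zeta$ is bounded, so the proposition follows. ∎

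For Proposition 3.1 we compare $X$ with the Gaussian process $Z_t=x+tv+2\int_0^tW_s\,ds$.

**Lemma 3.3.** *Let $\Phi$ be a bounded continuous map from $\mathbb R^d$ to a separable Hilbert space, and let $a>0$. Suppose that $\mathbb E|\int_0^t\Phi(Z_s)\,ds|^2\le a^2$ for all $x,v\in\mathbb R^d$ and $t\le T$. Then $\|\int_0^t\Phi(X_s)\,ds\|_p\le Ca$ for all $t\le T$ and $p<\infty$, uniformly in $U$.*

*Proof.* Take $x=v=0$ and let $A_t=\int_0^t\Phi(Z_s)\,ds$. Let $\tau\le\tau'\le T$ be stopping times. By the strong Markov property of $(Z,\dot Z)$, the conditional mean of $|A_T-A_\tau|$ given the past at $\tau$ is at most $a$. The same holds for $\tau'$, so the conditional mean of $|A_{\tau'}-A_\tau|$ is at most $2a$.

Hence, after any stopping time, $A$ moves a further distance $4a$ with conditional probability at most $1/2$. It follows that $\mathbb P(A^*\ge4am)\le2^{-m}$ for integers $m\ge 1$. This proves the claim with $Z$ in place of $X$.

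Let $\vartheta=V+F(X)/2$ and $D=\exp(\int_0^T\vartheta\cdot dW-\frac12\int_0^T|\vartheta|^2dt)$. By (2.2) and the Beneš criterion [14, Corollary 3.5.16], $\mathbb ED=1$. Under the measure $D\,d\mathbb P$, the process $X$ has the law of $Z$. For a small $\kappa>0$ independent of $U$, the Cauchy–Schwarz inequality and (2.2) give
$$\mathbb ED^{-\kappa}\le\Big(\mathbb E\exp\Big((2\kappa^2+\kappa)\int_0^T|\vartheta|^2dt\Big)\Big)^{1/2}\le C.$$
With $m=1+1/\kappa$, Hölder's inequality now gives $\mathbb E\,\Xi\le C(\mathbb E[D\,\Xi^m])^{1/m}$ for every $\Xi\ge0$. Take $\Xi=|\int_0^t\Phi(X_s)\,ds|^p$. ∎

**Proof of Proposition 3.1.** The main task is to show that
$$J_t=\int_0^t(F^\delta-F)(X_s)\,ds\qquad\text{satisfies}\qquad\|J_t\|_p\le C\delta^{3/2}. \tag{3.10}$$

For $0<s<t$, each coordinate of $Z$ has $\operatorname{Cov}(Z_s,Z_t)=\frac23s^2(3t-s)$. Hence, coordinatewise,
$$\sigma^2:=\operatorname{Var}(Z_t\mid Z_s)=\tfrac13(t-s)^2(4t-s)\ge t(t-s)^2,\qquad\operatorname{Var}(Z_s\mid Z_t)=(s/t)^3\sigma^2.$$
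In particular,
$$\iint_{0<s<t<T}\min\{1,\delta^2/\sigma^2\}\,ds\,dt\le\int_0^T\frac{2\delta}{\sqrt t}\,dt\le C\delta. \tag{3.11}$$
Let $\bar F$ be the mean of $F^\delta$ over the points $\xi_z$. We treat $F^\delta-\bar F$ and $\bar F-F$ separately.

*The fluctuation.* Let $\Phi(x)=(\Lambda_z(x))_z\in\ell^2(\mathbb Z^d)$. Then $0\le\langle\Phi(x),\Phi(y)\rangle\le\mathbf 1_{\{|x-y|\le C\delta\}}$. Conditioning on $Z_s$ and using $d\ge2$, we get
$$\mathbb E\langle\Phi(Z_s),\Phi(Z_t)\rangle\le C\min\{1,\delta/\sigma\}^d\le C\min\{1,\delta^2/\sigma^2\}.$$
By (3.11) and Lemma 3.3, the occupation times $o_z=\int_0^t\Lambda_z(X_s)\,ds$ satisfy $\|(\sum_zo_z^2)^{1/2}\|_p\le C\delta^{1/2}$. Now
$$\int_0^t(F^\delta-\bar F)(X_s)\,ds=\sum_zo_z\big(F(\xi_z)-\mathbb EF(\xi_z)\big).$$
Given $W$, the summands are independent, centered and bounded by $C\delta o_z$. Applying (2.4) conditionally on $W$ bounds the $L^p$ norm of the sum by $C\delta^{3/2}$.

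*The bias.* Put $g=F-\bar F$ and $k(x,y)=\delta^{-d}\sum_z\Lambda_z(x)\Lambda_z(y)$. This kernel is symmetric, has integral one in $y$, and is at most $\delta^{-d}\mathbf 1_{\{|x-y|\le C\delta\}}$. We have $g(x)=\int k(x,y)(F(x)-F(y))\,dy$. Thus $|g|\le C\delta$, and for every Schwartz function $\varphi$,
$$\Big|\int g\varphi\Big|=\frac12\Big|\iint k(x,y)(F(x)-F(y))(\varphi(x)-\varphi(y))\,dx\,dy\Big|\le C\delta^2\int|\nabla\varphi|. \tag{3.12}$$

Let $\Gamma(s,t)=\mathbb E\langle g(Z_s),g(Z_t)\rangle$. For $s<t/2$, apply (3.12) to the conditional density of $Z_t$ given $Z_s$. This gives $|\Gamma|\le C\delta^3/\sigma\le C\delta^3t^{-3/2}$, whose integral over $\{0<s<t/2,\ t<T\}$ is at most $C\delta^3$.

For $t/2\le s<t$, let $\pi(x,y)$ be the joint density of $(Z_s,Z_t)$. The diagonal entries of its precision matrix are the reciprocals of the two conditional variances above. So all entries are at most $8/\sigma^2$ in absolute value, and $\iint|\nabla_x\nabla_y\pi|\le C/\sigma^2$. Applying (3.12) in each variable gives $|\Gamma|\le C\delta^4/\sigma^2$. Since also $|\Gamma|\le C\delta^2$, (3.11) bounds the integral over this region by $C\delta^3$.

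Lemma 3.3 with $\Phi=g$ now completes the proof of (3.10).

*Stability.* The derivative $\dot Y$ is an Ornstein–Uhlenbeck process, so $\|\dot Y_t-\dot Y_s\|_p\le C|t-s|^{1/2}$. The supremum of $|Y-Y^N|$ over one subinterval therefore has $L^p$ norm at most $CN^{-3/2}$. We may assume $p\ge4$. Taking the maximum over the subintervals then gives $\|(Y-Y^N)^*\|_p\le CN^{-5/4}$.

Let $E=(X^\delta-Y^N)-(X-Y)$. By (2.3) and $\operatorname{Lip}F^\delta\le C$,
$$|E_t|\le C\int_0^t|E_s|\,ds+C\int_0^T|Y_s-Y^N_s|\,ds+\int_0^T|J_s|\,ds.$$
Grönwall's inequality and (3.10) give $\|E^*\|_p\le C\delta^{3/2}$. Both claims follow, since $Y^N_T=Y_T$. ∎

### 3.4. Proof of the upper bound for Theorem 1.1

By (2.2), we may assume that $N$ is large. In the first round we spend $\lfloor N/2\rfloor$ queries to obtain $Y^N$. We show by induction that, with at most $N/(2R)$ further queries per round, the algorithm knows after round $k$ a path $\hat X^k$ such that, for every $p<\infty$,
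$$\|\hat X^k_T-X_T\|_p\le CN^{-3b_k/2},\qquad\|(\hat X^k-X)^*\|_p\le C(N^{-3b_k/2}+N^{-5/4}). \tag{3.13}$$
For $k=0$, take $\hat X^0=0$. For $k\ge1$, put
$$\delta=N^{-b_k},\qquad\rho=\max\{\delta,\ N^{-3b_{k-1}/2}\}.$$
Then $1/N\le\delta\le N^{-1/d}$ and $\delta\le\rho\le1$. By (3.1), $\rho^{d-1}\delta^{-d}\le N$. The induction hypothesis gives $\|(\hat X^{k-1}-X)^*\|_p\le C\rho$.

The trajectory may leave a tube of radius $C\rho$. We therefore query, in the same round, a family of wider tubes with coarser meshes.

*The queries.* A *level* is a power of two $\lambda$ with $\lambda_0\le\lambda\le\delta^{-1/6}$, where $\lambda_0$ is a large fixed power of two. Its mesh is $m_\lambda=\lambda^3\delta\le\delta^{1/2}$. Its tube $\mathcal T_\lambda$ is the union of the closed balls of radius $\lambda^2\rho+m_\lambda$ centered at the points $\hat X^{k-1}_{i\lambda\rho}$, for integers $0\le i\le T/(\lambda\rho)$.

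For each level, use the construction of Sec. 3.1 with mesh $m_\lambda$, and query $F(\xi_z)$ whenever the support of $\Lambda_z$ meets $\mathcal T_\lambda$. The number of these queries is at most
$$C\Big(1+\frac1{\lambda\rho}\Big)\Big(1+\frac\rho{\lambda\delta}\Big)^d\le\frac{CN}\lambda.$$
For large $\lambda_0$, the sum over all levels is at most $N/(2R)$.

*The new path.* Call a level *successful* if $X^{m_\lambda}$ stays in $\mathcal T_\lambda$. The answers determine $F^{m_\lambda}$ on $\mathcal T_\lambda$. The algorithm solves the equation for $X^{m_\lambda}$ with the unqueried values $F(\xi_z)$ set to zero. By uniqueness, this solution stays in the tube exactly when the level is successful, and it then equals $X^{m_\lambda}$. Let $\hat X^k=X^{m_\lambda}$ for the smallest successful level, and let $\hat X^k=0$ if there is none.

*The error.* Level $\lambda$ is successful if
$$(\hat X^{k-1}-X)^*+\lambda\rho V^*\le\lambda^2\rho\qquad\text{and}\qquad(X^{m_\lambda}-X)^*\le m_\lambda.$$
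In the first inequality, the ratio of the left side to the right side has $L^p$ norm at most $C/\lambda$. By Proposition 3.1, the ratio in the second has $L^p$ norm at most
$$C(m_\lambda^{1/2}+N^{-1/4})\le C\delta^{1/4}\le C/\lambda.$$
So for every $j\ge 2$, level $\lambda$ fails with probability at most $C_j\lambda^{-j}$.

A level $\lambda>\lambda_0$ is selected only if $\lambda/2$ fails. All levels fail with probability at most $C_j\delta^{j/6}$. The Cauchy–Schwarz inequality and Proposition 3.1 give
$$\|\hat X_T^k-X_T\|_p\le C_j\sum_\lambda(\lambda^3\delta)^{3/2}\lambda^{-j/(2p)}+C_j\delta^{j/(12p)}.$$
For $j=18p$ this is at most $C\delta^{3/2}$. The same computation gives the second bound in (3.13). The algorithm outputs $\hat X^R_T$, and Theorem 1.1 is proved. ∎

## 4. Proof of Theorem 1.3

The algorithm maintains a step function $f$, initially zero, and the path $\bar X=Y-\mathcal Kf$. Its final output is $\bar X_T$. For the analysis, put
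$$A_t=\int_0^t(f_s-F(X_s))\,ds,\qquad\Delta=\bar X-X.$$
By (2.3),
$$|\Delta_t|\le\int_0^t|A_s|\,ds,\qquad\Delta^*\le A^*,\qquad\operatorname{Lip}\Delta\le2A^*. \tag{4.1}$$
A superscript $+$ marks the same objects after one more round.

A round with $n$ cells uses $h=T/n$, $s_i=ih$, and independent uniform nodes $t_i\in[s_i,s_{i+1})$. We write $[s]=t_i$ for $s\in[s_i,s_{i+1})$. The nodes of all rounds are drawn in advance. One preliminary round obtains $Y$ at all these nodes and at $T$.

Let $\phi$ be a process whose oscillation on each cell is at most $\Omega$, where $(\phi,\Omega)$ is independent of the current nodes. Applying (2.4) to the complete cells, and bounding an incomplete cell by $h\Omega$, gives
$$\Big\|\sup_t\Big|\int_0^t(\phi_{[s]}-\phi_s)\,ds\Big|\Big\|_p\le Cp\,n^{-1/2}\|\Omega\|_p. \tag{4.2}$$
For $\phi=F(X)$ we may take $\Omega=hV^*$. The right side is then at most $Cp^{3/2}\sqrt d\,n^{-3/2}$.

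### 4.1. Picard rounds

A Picard round sets $f^+_s=F(\bar X_{[s]})$, as in the parallel method of [20]. By (4.1),
$$|A^+_t|\le Q+T\int_0^{(t+h)\wedge T}|A_s|\,ds,$$
where $Q$ is the supremum in (4.2) for $\phi=F(X)$.

Perform $J$ such rounds, starting from $f=0$, with $n_1,\dots,n_J$ cells and $\sum_j1/n_j\le1$. Initially $A^*\le T^2V^*$. We iterate the last inequality, using $\int_0^{t+h}(s+a)^m\,ds\le(t+h+a)^{m+1}/(m+1)$ for $a\ge0$. The step sizes sum to at most $T$, so after round $J$,
$$\|A^*\|_p\le Cp^{3/2}\sqrt d\,\Big(\frac{(2T^2)^J}{J!}+\sum_{j=1}^J\frac{(2T^2)^{J-j}}{(J-j)!}\,n_j^{-3/2}\Big). \tag{4.3}$$

### 4.2. Newton rounds

Fix $r\in(0,1]$, and let $\bar H(x)$ be the average of $\nabla F$ over the ball of radius $r$ centered at $x$. By the divergence theorem, as in [9],
$$\bar H(x)=\frac dr\,\mathbb E\big[F(x+r\xi)\,\xi^\top\big]$$
for $\xi$ uniform on the unit sphere. Thus $|\bar H|\le1$ and $\operatorname{Lip}\bar H\le d/r$.

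A Newton round with radius $r$ draws independent uniform unit vectors $\xi_i$. It queries $F$ at all the points $\bar X_{t_i}$ and $\bar X_{t_i}+r\xi_i$, and sets
$$H_i=\frac dr\big(F(\bar X_{t_i}+r\xi_i)-F(\bar X_{t_i})\big)\xi_i^\top,$$
$$f^+_s=F(\bar X_{t_i})+H_i(\bar X^+_{s_i}-\bar X_{s_i})\qquad\text{for }s\in[s_i,s_{i+1}).$$
The difference $\bar X^+_{s_i}-\bar X_{s_i}=-(\mathcal K(f^+-f))_{s_i}$ involves only earlier cells. So the recursion is explicit and needs no further queries. We have $|H_i|\le d$, and the mean of $H_i$ over $\xi_i$ is $\bar H_i:=\bar H(\bar X_{t_i})$.

Let $\Sigma_t$ be the $\sigma$-field generated by the seed and by $W$ up to time $t$. We say that $f$ has *delay* $\tau$ if $f_t$ is $\Sigma_{t+\tau}$-measurable for every $t$. The same is then true of $\Delta_t$. A round of either type increases the delay by at most $h$.

The linearization error is described by
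$$g(x,y)=F(x+y)-F(x)-\bar H(x+y)y.$$
Pointwise we only know that $|g(x,y)|\le2|y|$. Along the trajectory, however, $g$ averages to something smaller.

**Lemma 4.1.** *If $\|A^*\|_{2p}\le r$ and $f$ has delay $\tau=r^{1/2}$, then*
$$\Big\|\sup_t\Big|\int_0^tg(X_s,\Delta_s)\,ds\Big|\Big\|_p\le Cp\,d^{3/2}r^{5/4}.$$

*Proof.* We use two properties of $g$. First,
$$|g(x,y)-g(x',y')|\le(2+d|y|/r)\,(|x-x'|+|y-y'|). \tag{4.4}$$
Second, let $\Xi$ be Gaussian with covariance $\sigma^2I$, and let $\zeta$ be an independent uniform point in the unit ball. Then
$$\mathbb Eg(\Xi,y)=\int_0^1\mathbb E\big[\nabla F(\Xi+ay)-\nabla F(\Xi+y+r\zeta)\big]\,y\,da.$$
Translating the density of $\Xi$ by a vector $v$ changes it by at most $|v|/\sigma$ in $L^1$. Since $|\nabla F|\le1$, we get
$$|\mathbb Eg(\Xi,y)|\le|y|(|y|+r)/\sigma. \tag{4.5}$$

Divide time into blocks $[m\tau,(m+1)\tau)$. The first two blocks and one incomplete block contribute at most $6\tau A^*$. For $s$ in a block with $m\ge2$, put $a=(m-1)\tau$ and define
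$$y_m=\Delta_{(m-2)\tau},\qquad X'_s=Y_s-\big(\mathcal KF(X_{\cdot\wedge a})\big)_s.$$
Then $|\Delta_s-y_m|\le6\tau A^*$ and $|X_s-X'_s|\le C\tau^3V^*$. By (4.4), (2.2) and the Cauchy–Schwarz inequality, replacing $g(X_s,\Delta_s)$ by $g(X'_s,y_m)$ on all these blocks costs at most $C\sqrt p\,d^{3/2}r^{3/2}$ in $L^p$.

Let $\Gamma_m$ be the integral of $g(X'_s,y_m)$ over block $m$. It is $\Sigma_{(m+1)\tau}$-measurable, and $\|\Gamma_m\|_p\le2\tau r$. By the delay assumption, $y_m$ is $\Sigma_a$-measurable. Given $\Sigma_a$, the vector $X'_s$ is Gaussian with covariance $\sigma^2I$, where
$$\sigma^2=\int_0^{s-a}(1-e^{-2t})^2\,dt\ge c\tau^3.$$
Hence (4.5) gives
$$\sum_m\big\|\mathbb E[\Gamma_m\mid\Sigma_{(m-1)\tau}]\big\|_p\le Cr^2\tau^{-3/2}=Cr^{5/4}.$$

The terms $\Gamma_m-\mathbb E[\Gamma_m\mid\Sigma_{(m-1)\tau}]$ with even $m$ are martingale differences, and so are those with odd $m$. By (2.4), they contribute at most $Cp\,r\tau^{1/2}=Cp\,r^{5/4}$. ∎

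**Lemma 4.2** (Superlinear convergence). *Under the assumptions of Lemma 4.1, and for a suitable constant $C$, a Newton round with radius $r$ and $n\ge\max\{r^{-1/2},\,Cp^2d^2\}$ cells gives*
$$\|(A^+)^*\|_p\le C\big(p^{3/2}\sqrt d\,n^{-3/2}+p\,d^{3/2}r^{5/4}\big).$$

*Proof.* For $s\in[s_i,s_{i+1})$,
$$\begin{aligned}f^+_s-F(X_s)={}&\big(F(X_{t_i})-F(X_s)\big)+g(X_{t_i},\Delta_{t_i})+\bar H_i(\Delta_{t_i}-\Delta_{s_i})\\&+(H_i-\bar H_i)(\Delta^+_{s_i}-\Delta_{s_i})+\bar H_i\Delta^+_{s_i}.\end{aligned}$$
Integrate over $[0,t]$. For each of the first four terms, we bound the $L^p$ norm of the supremum over $t$.

- The first term gives $Cp^{3/2}\sqrt d\,n^{-3/2}$, by (4.2).
- The second gives $Cp\,n^{-1/2}r+Cp\,d^{3/2}r^{5/4}$, by (4.2) with $\Omega=4A^*$ and Lemma 4.1.
- The third gives $Cr/n$, by (4.1).
- The fourth is a martingale difference sequence when the $\xi_i$ are revealed in order, because $\Delta^+_{s_i}$ involves only the $\xi_j$ with $j<i$. By (2.4), it gives $Cpd\,n^{-1/2}(r+\|(A^+)^*\|_p)$.

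The integral of the fifth term is at most $T\int_0^t|A^+_s|\,ds$. Grönwall's inequality and $n^{-1/2}\le r^{1/4}$ therefore give
$$\|(A^+)^*\|_p\le C\big(p^{3/2}\sqrt d\,n^{-3/2}+p\,d^{3/2}r^{5/4}+pd\,n^{-1/2}\|(A^+)^*\|_p\big).$$
The left side is finite, since the recursion for $f^+$ is affine with bounded matrices. The assumption on $n$ lets us absorb the last term. ∎

### 4.3. Choice of parameters

Let
$$M=\lceil\log_{6/5}(2\log N)\rceil,\qquad p_j=2^{M+2-j},\qquad\Theta=C_1(p_0d)^{3/2},$$
where $C_1=C_1(T)$ is large. Then $\log\Theta\le C(\log d+\log\log N)$ and $\Theta\ge d+16$. It therefore suffices to reach the error $C\sqrt d\,N^{-3/2}$ in $M+C\log\Theta/\log\log\Theta$ rounds.

**Case (I): $N\le\Theta^{100}$.** We use only Picard rounds. Let $n$ be the largest power of two with $4n+1\le N$, and put
$$J=\min\{\log_2n,\ \lceil C\log N/\log\log N\rceil\},\qquad n_j=2^{j-J}n.$$
For a suitable $C$, Stirling's formula gives $(2T^2)^J/J!\le CN^{-3/2}$, whichever term attains the minimum. So (4.3) with $p=2$ gives the error $C\sqrt d\,N^{-3/2}$. Including the preliminary round, there are at most $4n+1$ queries and $J+1\le C\log\Theta/\log\log\Theta$ rounds.

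**Case (II): $N>\Theta^{100}$.** Put
$$n=\lceil N^{9/10}\rceil,\qquad r_0=\Theta^{-20},\qquad r_j=\max\{r_{j-1}^{6/5},\ N^{-13/10}\}.$$
By the choice of $M$, we have $r_M=N^{-13/10}$. The algorithm has three phases.

1. Perform $J\le C\log\Theta/\log\log\Theta$ Picard rounds with $n$ cells each, where $(2T^2)^J/J!\le\Theta^{-21}$. By (4.3), $\|A^*\|_{p_0}\le r_0$.

2. For $j=1,\dots,M$, perform a Newton round with $n$ cells and radius $r_{j-1}$. Since $\Theta\le N^{1/100}$ and $\Theta\le r_{j-1}^{-1/20}$, Lemma 4.2 gives inductively
$$\|A^*\|_{p_j}\le\tfrac12\Theta\big(N^{-27/20}+r_{j-1}^{5/4}\big)\le\tfrac12\big(N^{-13/10}+r_{j-1}^{6/5}\big)\le r_j.$$

3. Perform one Newton round with $\lfloor N/6\rfloor$ cells and radius $r_M$. As $p_M=4$, Lemma 4.2 with $p=2$ gives
$$\|\bar X_T-X_T\|_2\le C\sqrt d\,N^{-3/2}+N^{-39/25}\le C\sqrt d\,N^{-3/2}.$$

It remains to check the other hypotheses of Lemma 4.2 and the budget. Note that $N>C_1^{100}$ is large. There are at most $C\log N$ rounds, with $C$ independent of $C_1$. So the delay never exceeds $CN^{-9/10}\log N\le N^{-13/20}\le r_j^{1/2}$.

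Every round has at least $N^{9/10}$ cells, which exceeds both $r_j^{-1/2}$ and $Cp_0^2d^2$. Finally, each cell costs at most three queries, including its query for $Y$. The total is at most $CN^{9/10}\log N+N/2+1\le N$. This proves Theorem 1.3. ∎

## Appendix A. Proof of Proposition 1.2

We use $W^\circ$, the slabs $S_k$ and the functions $\beta,\psi$ of Sec. 3.1. Since the driving path is now deterministic, a layer can be a single thin ridge that follows the trajectory.

Let $\delta_k=(\kappa N^{-1/(d-1)})^k$ for a small $\kappa\in(0,1)$. Let $\theta_0,\dots,\theta_R$ be independent and uniform on $[-1,1]^{d-1}$. Given layers $0,\dots,k-1$, write the part of $X^{[k]}$ in $S_k$ as a graph $x^\perp=y_k(x^{(1)})$, and define
$$P_k(x)=\epsilon\,\delta_k^2\,\beta\Big(\frac{x^{(1)}}w-2k-1\Big)\,\psi(\eta)\,\langle\theta_k,\eta\rangle,\qquad\eta=\frac{x^\perp-y_k(x^{(1)})}{\delta_k}.$$
Because $W^\circ$ is smooth, $X^{[k]}$ has a continuous, uniformly bounded acceleration. For small $\epsilon$, induction on $k$ shows that $y_k\in C^2$ with $|y_k'|\le1$ and $|y_k''|\le C$, and that (3.3) and (3.4) hold. Thus $U\in\mathcal F$ and $x^\star=0$.

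The path $X^{[k+1]}$ stays within $C\epsilon\delta_k$ of $X^{[k]}$. Along it, $\psi(\eta)=1$ in $S_k$, and the transverse gradient of $P_k$ is $\epsilon\delta_k\beta(\cdot)\theta_k$. Let $\Psi$ be as in Proposition 3.2, and compare two values $\theta_k$ and $\tilde\theta_k$. In Duhamel's formula (3.9), the transverse main term has norm at least $c\epsilon\delta_k|\tilde\theta_k-\theta_k|$. The remainder and the correction for crossing times are $O(\epsilon^2\delta_k|\tilde\theta_k-\theta_k|)$. After fixing a small $\epsilon$, we conclude that
$$\mathbb P\big(|\Psi-y|\le\rho\mid\theta_0,\dots,\theta_{k-1}\big)\le C(\rho/\delta_k)^{d-1}. \tag{A.1}$$
In particular, for $j\ge1$, a point that depends only on $\theta_0,\dots,\theta_{j-2}$ lies in the support of $P_j$ with probability at most $C(\delta_j/\delta_{j-1})^{d-1}=C\kappa^{d-1}/N$.

Fix the seed. Consider a modified run in which round $k$ is answered using only layers $0,\dots,k-1$, and stop this run if it exceeds its budget. Its queries in round $k$ depend only on $\theta_0,\dots,\theta_{k-2}$. For small $\kappa$, a union bound shows that, with probability at least $1/2$, no query of any round $k$ meets the support of a layer $j\ge k$. On this event the modified run coincides with the true run.

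The modified output depends only on $\theta_0,\dots,\theta_{R-1}$. By (A.1), it lies within $c\delta_R$ of $X_T$ with probability at most $1/4$, if $c$ is small. Hence the true error exceeds $c\delta_R=c\kappa^RN^{-R/(d-1)}$ with probability at least $1/4$. Averaging over the seed completes the proof. ∎
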